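# On the Validation of Equilibria in Bilevel Minimax Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bilevel minimax optimization tunes a two-player game by minimizing an average loss on validation data, and existing theory bounds the generalization error of that loss. We ask whether validation data can reveal which hyperparameter produced the best equilibrium. We first show that no per-sample upper-level loss can do so, even with infinite data and scalar players. We then determine what arbitrary rules can achieve. Take $N$ candidate solutions of a $d$-dimensional strongly convex–strongly concave game with interaction strength $\chi$, and $m_1$ validation samples. For selecting a candidate whose duality gap is within a factor $\rho>1$ of the best, the optimal additive error is $\Theta(\log N/m_1)$ when $\rho$ is above $(\chi+\sqrt{1+\chi^2})^2$, and $\Theta(d/m_1)$ when it is below. If candidates may be averaged, the threshold is exactly $1+\chi^2$. The dimension-free rates are attained by making the upper level a game as well.

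**Keywords:** bilevel minimax optimization, model selection, duality gap, oracle inequality

## 1. Introduction

Bilevel minimax optimization (BMO), as studied by Zhang and Yuan (2026), is the problem

$$
\min_{x}\ \mathbb E_\xi f(x,y^*(x),z^*(x);\xi)\quad\text{s.t.}\quad (y^*(x),z^*(x))\ \text{solves}\ \min_y\max_z\ \mathbb E_\zeta\, g(x,y,z;\zeta),\tag{1}
$$

where $\xi$ is a validation sample and $\zeta$ is a training sample. In their main application, $x$ reweights the training data of a generative adversarial network. The hope is that the trained players will do well in the game defined by the validation distribution.

When the lower level is a minimization, one takes $f$ to be the task loss. Hold-out comparison of $N$ models then costs about $\log N$ samples, however large the models are. For a game this reasoning fails, because a low validation payoff may indicate either a good minimizer or a poor maximizer. The duality gap separates the two cases, but it involves best responses that nobody has trained.

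| Reference | Target | Setting | Result |
|---|---|---|---|
| Bao et al. (2021) | Generalization of a given $f$ | Bilevel (Min; Min) | Upper bounds |
| Zhang and Yuan (2026) | Generalization of a given $f$ | Bilevel (Min; Minimax) | Upper bounds |
| Lecué and Rigollet (2014) | Excess risk | Strongly convex minimization | Ratio 1, remainder $\log N/m_1$ |
| Mou et al. (2020) | Distance to the solution | Linear equations | Optimal ratio for $d\gtrsim m_1^2$ |
| This paper | Duality gap | Nonlinear games, bilevel (Minimax; Minimax) | Exact thresholds, optimal remainders for all $m_1$ |

*Table 1. Related guarantees.*

### 1.1 Related Work

*Generalization for bilevel and minimax optimization.* Bao et al. (2021) and Zhang and Yuan (2026) use algorithmic stability to compare empirical and population upper-level risks, taking $f$ as given. Lei et al. (2021) and Ozdaglar et al. (2022) study duality and primal gaps of single-level minimax learners.

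*Validation of adversarial models.* Playing trained models against each other is an established practice. Grnarova et al. (2019) approximate the duality gap using saved snapshots, and Bennett et al. (2019) validate against a pool of trained critics. Balduzzi et al. (2018) rank agents through an equilibrium of their cross-play table. Van der Laan et al. (2026) use tournaments for off-policy evaluation. Our rules belong to this family.

*Oracle inequalities with ratio above one.* In density estimation, the optimal ratio is 3 for selection and 2 for unrestricted outputs (Bousquet et al., 2019). Our ratio $1+\chi^2$ is a nonlinear relative of the Galerkin factor for linear equations (Yu and Bertsekas, 2010). The closest work is Mou et al. (2020). They prove that the Galerkin factor is optimal when $d\gtrsim m_1^2$, and optimal up to constants for slower polynomial growth. Their lower bounds do not reach $d\asymp m_1$. For least squares, Kong and Valiant (2018) estimate the optimal loss from $o(d)$ samples, which suggests that gaps might be estimable far more cheaply than equilibria. We show that this fails for general smooth games.

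These works leave the following question unanswered.

> ***Can the upper level recognize a good equilibrium with fewer samples than it would need to solve the game itself?***

### 1.2 Contributions

- We prove that no choice of $f$ in (1) reliably identifies an exact equilibrium among finitely many candidates (Theorem 1).
- We give an upper-level game that attains any ratio above $(\chi+\sqrt{1+\chi^2})^2$ by selection, and any ratio above $1+\chi^2$ by averaging. The remainder is $O(\log N/m_1)$, and no smoothness is needed (Theorems 2 and 3).
- We prove that below these ratios every rule has remainder $\Omega(d/m_1)$, already for two candidates and a smooth game whose conditioning does not depend on $d$ (Theorem 4). The rates on both sides of the thresholds are optimal (Theorem 5).

## 2. Problem Formulation

Let $\mathcal W=\mathcal Y\times\mathcal Z\subset\mathbb R^d$ be compact and convex, and write $w=(y,z)$. The task has a known payoff $\phi(w;\xi)$, continuous in $w$. For example, $g$ may be a reweighted version of $\phi$. The validation set consists of $m_1$ independent draws from $\mathbb D_1$. We write $G=\mathbb E_\xi\phi(\cdot\,;\xi)$, assumed continuous, and $\widehat G$ for its validation average.

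Fix the training set and hyperparameters $x_1,\dots,x_N$, with $N\ge2$. The *candidates* are $w_j=(y^*(x_j),z^*(x_j))\in\mathcal W$. Outputs of any solver that does not see the validation set are equally allowed. We assume no relation between the training and validation distributions, so any list of points can occur.

For $w=(y,z)$ and $p=(y',z')$, define the cross-play payoff and the duality gap by

$$
\Psi(w,p)=G(y,z')-G(y',z),\qquad \Delta(w)=\max_{p\in\mathcal W}\Psi(w,p).
$$

Define $\widehat\Psi$ likewise from $\widehat G$. When $\mathcal Z$ is a single point, $\Delta$ is the usual excess risk. Let $w_\circ$ be a candidate with the smallest gap, and put $\Delta_\circ=\Delta(w_\circ)$.

### 2.1 Learning Algorithms

For $\lambda$ in the probability simplex $\Lambda_N$, let

$$
w_\lambda=\sum_j\lambda_jw_j,\qquad S(\lambda)=\sum_j\lambda_j\|w_j-w_\lambda\|^2 .
$$

For $0\le\epsilon<1/2$, the *cross-play score* is

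$$
\widehat V(\lambda)=\max_{\pi\in\Lambda_N}\big\{\widehat\Psi(w_\lambda,w_\pi)+\epsilon S(\lambda)-\epsilon S(\pi)\big\}.\tag{2}
$$

**Cross-play selection (CPS)** minimizes $\widehat V$ over the vertices of $\Lambda_N$. **Cross-play averaging (CPA)** minimizes it over all of $\Lambda_N$. Each returns $\widehat w=w_{\widehat\lambda}$, where $\widehat\lambda$ is the minimizer. The penalty $S$ is borrowed from Q-aggregation (see Lecué and Rigollet, 2014).

### 2.2 Oracle Inequalities and Error Decomposition

We seek bounds $\Delta(\widehat w)\le\rho\Delta_\circ+r$, with *ratio* $\rho$ and *remainder* $r$. Let $V$ be the score (2) with $\Psi$ in place of $\widehat\Psi$. Define $\Delta_\epsilon$ and $U$ by

$$
\Delta_\epsilon(\lambda):=\Delta(w_\lambda)+\epsilon S(\lambda)=V(\lambda)+U(\lambda).\tag{3}
$$

Both terms on the right are nonnegative. The *visible gap* $V$ is the part that mixtures of candidates can expose. The *unseen gap* $U$ is the part that needs better opponents. At a vertex, $\Delta_\epsilon$ is the duality gap of the candidate.

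### 2.3 Preliminaries

**Assumption 1** (Curvature and interaction). $G$ is 1-strongly convex in $y$ and 1-strongly concave in $z$. For some $\chi>0$ and all arguments,

$$
|G(y,z)-G(y',z)-G(y,z')+G(y',z')|\le\chi\|y-y'\|\|z-z'\|.
$$

**Assumption 2** (Sub-Gaussian increments). With $\bar\phi=\phi-G$, for some $\sigma>0$, all $w,w'\in\mathcal W$ and all $t\in\mathbb R$,

$$
\mathbb E\, e^{t(\bar\phi(w;\xi)-\bar\phi(w';\xi))}\le e^{t^2\sigma^2\|w-w'\|^2/2}.
$$

**Remark 1.** A game with curvatures $\mu_y,\mu_z$ and $\|\nabla^2_{yz}G\|\le L_{yz}$ satisfies Assumption 1 after rescaling, with $\chi=L_{yz}/\sqrt{\mu_y\mu_z}$. An $\ell$-Lipschitz payoff satisfies Assumption 2 with $\sigma=\ell$. However, $\sigma$ measures noise in one direction at a time, and for isotropic features $\ell$ is typically of order $\sigma\sqrt d$. The familiar training rate $\ell^2/m_1$ then equals $\sigma^2d/m_1$.

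**Definition 1** (Optimal remainder). A *rule* maps the validation set to a point of $\mathcal W$. It may be randomized, and it knows everything except $\mathbb D_1$. A *selection rule* always returns a candidate. Fix $(\chi,\sigma,d,N,m_1)$. Let $r_{\rm agg}(\rho)$ be the infimum of those $r$ for which some rule satisfies

$$
\mathbb P\big(\Delta(\widehat w)\le\rho\Delta_\circ+r\big)\ge3/4
$$

on every instance obeying Assumptions 1 and 2. Define $r_{\rm sel}(\rho)$ in the same way for selection rules.

## 3. Theoretical Assessments

Throughout, put

$$
\rho_{\rm sel}=\big(\chi+\sqrt{1+\chi^2}\big)^2,\qquad \rho_{\rm agg}=1+\chi^2 .
$$

The proofs are in Appendices A to E.

### 3.1 Connection between Upper-Level Objectives and the Duality Gap

We begin with the form of objective used in (1).

**Theorem 1.** *Let $N\ge3$ satisfy $\tan(\pi/N)\le\chi$. There are a payoff on $[-1,1]^2$, a list of $N$ candidates and $2N$ distributions with the following properties. Each distribution has $\Delta_\circ=0$ and satisfies Assumptions 1 and 2, with $\sigma$ an absolute constant. For every real-valued function $f$, under one of these distributions the population risk $j\mapsto\mathbb E f(x_j,w_j;\xi)$ has a minimizer with*

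$$
\Delta(w_j)\ge2\sin^2(\pi/N).
$$

**Remark 2.** Thus even zero upper-level excess risk gives no finite ratio, however weak the interaction. The function $f$ may depend on $\phi$, its derivatives and the whole candidate list. In the language of scoring functions (Fissler and Ziegel, 2016), saddle points are not elicitable. The proof is a cyclic monotonicity argument in the style of Rochet (1987).

The visible gap does control the duality gap. Put

$$
\chi_\epsilon=\frac{\chi}{\sqrt{1-2\epsilon}},\qquad \rho_\epsilon=1+\chi_\epsilon^2,\qquad \nu_\epsilon=\frac{\chi_\epsilon}{\sqrt{\rho_\epsilon}} .
$$

**Theorem 2.** *Under Assumption 1, the following hold for all $\lambda,\lambda'\in\Lambda_N$.*

*(I)* $\ |U(\lambda)-U(\lambda')|\le\nu_\epsilon\big(\Delta_\epsilon(\lambda)+\Delta_\epsilon(\lambda')\big)$.

*(II)* $\ \min V=0$ *and* $\ \Delta_\epsilon(\lambda)\le\rho_\epsilon\big(\sqrt{\Delta_\circ}+\sqrt{V(\lambda)}\big)^2$.

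**Remark 3.** The unseen gap may be large. But it can differ much between two candidates only if they are far apart, and then one of them has a large visible gap. The thresholds arise from $(1+\nu_0)/(1-\nu_0)=\rho_{\rm sel}$ and $\rho_0=\rho_{\rm agg}$.

### 3.2 Generalization Analysis for CPS and CPA

**Theorem 3.** *Let Assumptions 1 and 2 hold, let $\delta\in(0,1)$, and put $\omega^2=\sigma^2\log(2N/\delta)/m_1$. Each bound below holds with probability at least $1-\delta$.*

*(I) For every $\rho>\rho_{\rm sel}$ there are $\epsilon,C>0$, depending only on $(\rho,\chi)$, such that CPS satisfies*

$$
\Delta(\widehat w)\le\rho\Delta_\circ+C\omega^2 .
$$

*(II) The same statement holds for CPA and every $\rho>\rho_{\rm agg}$.*

*(III) Let $\epsilon=0$ and $D=\max_{i,j}\|w_i-w_j\|$. With $C$ depending only on $\chi$, CPS and CPA respectively satisfy*

$$
\Delta(\widehat w)\le\rho_{\rm sel}\Delta_\circ+CD\omega,\qquad
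\Delta(\widehat w)\le\rho_{\rm agg}\big(\sqrt{\Delta_\circ}+\sqrt{CD\omega}\big)^2 .
$$

**Remark 4.** Parts (I) and (II) do not depend on the dimension, the size of the domain or the number of lower-level iterations. If some candidate is an exact equilibrium, the returned gap is $O(\omega^2)$, in contrast with Theorem 1. Part (III) attains the thresholds themselves at a slower rate, with no parameter to tune.

### 3.3 Lower Bounds for Arbitrary Rules

Let $\Delta^{\rm P}(y)=\max_zG(y,z)-\min_{y'}\max_zG(y',z)$ denote the primal gap.

**Theorem 4.** *Fix $\chi>0$ and $\rho\ge1$. There are $c,d_0,L>0$, depending only on $(\rho,\chi)$, such that the following hold for all $d\ge d_0$, $m_1\ge1$ and $\sigma>0$.*

*(I) If $\rho<\rho_{\rm sel}$, then for every selection rule there is an instance on which, with probability at least $1/3$,*

$$
\Delta(\widehat w)\ge\rho\Delta_\circ+c\,\sigma^2d/m_1 .
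$$

*(II) If $\rho<\rho_{\rm agg}$, the same holds for every rule.*

*(III) For any value of $\rho$ and every rule, there is an instance on which, with probability at least $1/3$,*

$$
\Delta^{\rm P}(\widehat y)\ge\rho\min_j\Delta^{\rm P}(y_j)+c\,\sigma^2d/m_1 .
$$

*These instances satisfy Assumptions 1 and 2 and have two candidates. In them $y$ is scalar, $G$ is $L$-smooth, and every sample payoff is 1-strongly convex–strongly concave.*

**Remark 5.** Any fixed improvement over the cross-play ratios therefore costs as much as training from scratch on the validation set. Part (III) shows that the minimizing player cannot be validated cheaply on its own at any ratio. The benchmark must account for both players.

The construction gives the maximizer a known regularizer with exponentially many nearly orthogonal walls. The data do not reveal which wall obstructs its best response. Related packings appear in Nemirovski (2000) for functional estimation and in Feldman (2016) for stochastic convex optimization.

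### 3.4 Optimal Remainders

**Theorem 5.** *Fix $\chi>0$ and $\rho>1$. Let $d\ge d_0(\rho,\chi)$, $2\le N\le2^{d-1}$ and $m_1\ge1$. For $\bullet\in\{{\rm sel},{\rm agg}\}$, up to constants depending only on $(\rho,\chi)$,*

$$
r_\bullet(\rho)\asymp
\begin{cases}
\sigma^2\log N/m_1, & \text{if }\rho>\rho_\bullet,\\[2pt]
\sigma^2d/m_1, & \text{if }\rho<\rho_\bullet .
\end{cases}
$$

**Remark 6.** Both thresholds tend to 1 as $\chi\to0$, which recovers the behavior of hold-out for minimization. For large $\chi$, averaging improves the threshold by a factor approaching 4. Outputs outside the convex hull of the candidates bring no further gain.

## 4. A Closed-Form Illustration

Take $G=\frac12y^2-\frac12z^2-yz-y+z$ on $[-1,1]^2$. This is one of the games in Theorem 1, with $N=4$ and $\chi=1$. The thresholds are $\rho_{\rm sel}=3+2\sqrt2$ and $\rho_{\rm agg}=2$.

| Candidate | $(1,0)$ | $(0,1)$ | $(-1,0)$ | $(0,-1)$ |
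|---|---|---|---|---|
| Validation payoff $G$ | $-1/2$ | $1/2$ | $3/2$ | $-3/2$ |
| Visible gap $V$, with $\epsilon=0$ | $0$ | $1$ | $3$ | $2$ |
| Duality gap $\Delta$ | $0$ | $3/2$ | $7/2$ | $2$ |

*Table 2. Population scores of four candidates.*

The choice $f=\phi$ returns $(0,-1)$, whose maximizer plays badly. Cross-play returns the equilibrium. By Theorem 1, any $f$ that singles out the equilibrium here fails to do so on one of the seven companion games.

## 5. Conclusion

A lower-level game cannot in general be validated by an average loss. It can be validated by a second game among the candidates, at the usual hold-out cost, for ratios above two explicit thresholds. Below those thresholds the cost is linear in the dimension.

Our results require strong convexity–concavity and a candidate list fixed before validation. We have not determined the optimal remainder exactly at the thresholds. The constant $L$ in Theorem 4 grows as $\rho$ approaches a threshold, so the picture under a prescribed smoothness constant also remains open.

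## Appendix A. Proof of Theorem 1

Identify $(y,z)$ with $y+\mathrm iz$. Put $\theta=\tan(\pi/N)$ and $w_j=e^{2\pi\mathrm ij/N}$, with indices modulo $N$. Then

$$
c_j:=(1+\mathrm i\theta)w_j=(1-\mathrm i\theta)w_{j+1}.
$$

For $\xi\in\mathbb R^3$, let

$$
\phi(y,z;\xi)=\tfrac12y^2-\tfrac12z^2+\xi_1yz-\xi_2y+\xi_3z .
$$

Put $\xi^\pm=(\pm2\theta,0,0)$ and $\xi^{(j)}=(0,2\operatorname{Re}c_j,2\operatorname{Im}c_j)$. Let $\mathbb D_{j,\pm}$ be uniform on $\{\xi^{(j)},\xi^\pm\}$. Assumption 1 holds because $\theta\le\chi$. Assumption 2 holds because these payoffs are Lipschitz on $[-1,1]^2$ with an absolute constant.

Under $\mathbb D_{j,\pm}$, the stationarity equation is $(1\mp\mathrm i\theta)w=c_j$. So the saddle point is $w_j$ under $\mathbb D_{j,-}$ and $w_{j+1}$ under $\mathbb D_{j,+}$. The gap of a point is at least half its squared distance to the saddle point. Every other candidate therefore has gap at least $2\sin^2(\pi/N)$.

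Suppose that the saddle point is the unique risk minimizer under all $2N$ distributions. Put $F_j(\xi)=f(x_{j+1},w_{j+1};\xi)-f(x_j,w_j;\xi)$. Then

$$
F_j(\xi^{(j)})+F_j(\xi^-)>0>F_j(\xi^{(j)})+F_j(\xi^+).
$$

Hence $F_j(\xi^-)>F_j(\xi^+)$ for every $j$. Both sides sum to zero over $j$, a contradiction. ∎

## Appendix B. Proof of Theorem 2

The function $\Psi$ is antisymmetric, 1-strongly convex in its first argument and 1-strongly concave in its second. Assumption 1 and Cauchy–Schwarz give

$$
|\Psi(w,p)-\Psi(w,q)-\Psi(w',p)+\Psi(w',q)|\le\chi\|w-w'\|\|p-q\|.\tag{4}
$$

Let $b(w)$ maximize $\Psi(w,\cdot)$ over $\mathcal W$, and put $A(w,p)=\Delta(w)-\Psi(w,p)$. Strong concavity and $\Psi(w,w)=0$ give

$$
\|p-b(w)\|^2\le2A(w,p),\qquad \|w-b(w)\|^2\le2\Delta(w).\tag{5}
$$

By (3),

$$
U(\lambda)=\min_\pi A_\epsilon(\lambda,\pi),\qquad A_\epsilon(\lambda,\pi):=A(w_\lambda,w_\pi)+\epsilon S(\pi).
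$$

**Step 1: the unseen gap varies slowly.** Fix $w,w',p$. Write $u=\|w-w'\|$, $t=\|b(w)-b(w')\|$ and $A'=A(w',p)$. By (4) and (5),

$$
\begin{aligned}
A(w,p)&\le A'-A(w',b(w))+\chi u\|b(w)-p\|\\
&\le A'-\tfrac12t^2+\chi u\big(t+\sqrt{2A'}\big)\le\big(\sqrt{A'}+\chi u/\sqrt2\big)^2 .
\end{aligned}
$$

Thus $\sqrt{A(\cdot,p)}$ is $(\chi/\sqrt2)$-Lipschitz. Adding $\epsilon S(\pi)$ under the root preserves this, as does minimizing over $\pi$. With $u=\|w_\lambda-w_{\lambda'}\|$ from now on,

$$
\big|\sqrt{U(\lambda)}-\sqrt{U(\lambda')}\big|\le\chi u/\sqrt2 .\tag{6}
$$

**Step 2: the visible gap is curved.** Since $S(\lambda)=\sum_j\lambda_j\|w_j\|^2-\|w_\lambda\|^2$, the function $V(\lambda)-\frac{1-2\epsilon}2\|w_\lambda\|^2$ is a maximum of convex functions. Taking $\pi=\lambda$ shows that $V\ge0$. Hence, for $t\in(0,1)$,

$$
tV(\lambda)+(1-t)V(\lambda')\ge\tfrac{1-2\epsilon}2\,t(1-t)u^2 .\tag{7}
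$$

**Part (I).** Put $a_\pm=|\sqrt{U(\lambda)}\pm\sqrt{U(\lambda')}|$. Inequality (7) at $t=1/2$, together with (6), gives $V(\lambda)+V(\lambda')\ge a_-^2/(2\chi_\epsilon^2)$. Therefore

$$
\Delta_\epsilon(\lambda)+\Delta_\epsilon(\lambda')\ge\frac{a_-^2}{2\chi_\epsilon^2}+\frac{a_-^2+a_+^2}2=\frac12\Big(\frac{a_-^2}{\nu_\epsilon^2}+a_+^2\Big)\ge\frac{a_-a_+}{\nu_\epsilon}.
$$

This is the claim, because $a_-a_+=|U(\lambda)-U(\lambda')|$.

**Part (II).** The population objective in (2) is continuous, convex–concave and antisymmetric in $(\lambda,\pi)$. By the minimax theorem its value is zero, so $V(\bar\lambda)=0$ for some $\bar\lambda$. In (7), take $\lambda'=\bar\lambda$, divide by $t$ and let $t\to0$. Together with (6), this gives

$$
\big|\sqrt{U(\lambda)}-\sqrt{U(\bar\lambda)}\big|\le\chi_\epsilon\sqrt{V(\lambda)}\qquad\text{for all }\lambda .
$$

At the vertex of $w_\circ$, this inequality and Cauchy–Schwarz yield $U(\bar\lambda)\le\rho_\epsilon\Delta_\circ$. For general $\lambda$, the triangle inequality in $\mathbb R^2$ then gives

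$$
\sqrt{U(\lambda)+V(\lambda)}\le\sqrt{U(\bar\lambda)}+\sqrt{\rho_\epsilon V(\lambda)}\le\sqrt{\rho_\epsilon}\big(\sqrt{\Delta_\circ}+\sqrt{V(\lambda)}\big).\qquad∎
$$

## Appendix C. Proof of Theorem 3

We use Talagrand's comparison theorem (Vershynin, 2018, Theorems 8.5.5 and 8.6.1). Suppose a continuous process on $T\subset\mathbb R^n$ satisfies $\|X_t-X_{t'}\|_{\psi_2}\le B\|t-t'\|$. Then, for an absolute constant $C$ and any $u\ge0$, with probability at least $1-2e^{-u^2}$,

$$
\sup_{t,t'\in T}|X_t-X_{t'}|\le CB\big(\operatorname{width}(T)+u\operatorname{diam}(T)\big).
$$

Here $\operatorname{width}(T)=\mathbb E\sup_{t\in T}\langle\mathsf g,t\rangle$ for a standard Gaussian vector $\mathsf g$.

Put $Z=\widehat\Psi-\Psi$ and $P(\lambda)=\sum_j\lambda_j\|w_j-w_\circ\|^2$.

**Lemma 1.** *There is an absolute constant $C$ such that, for every $\alpha>0$, each statement below holds with probability at least $1-\delta$.*

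*(I) For all $\lambda,\pi$:* $\ |Z(w_\lambda,w_\pi)|\le\alpha\big(P(\lambda)+P(\pi)\big)+C\omega^2/\alpha$.

*(II) For all $j$ and $p\in\mathcal W$:* $\ |Z(w_j,p)|\le\alpha\|p-w_j\|^2+C\big(\omega^2+\sigma^2d/m_1\big)/\alpha$.

*Proof.* By Assumption 2, $Z$ satisfies the increment condition on $\mathcal W^2$ with $B=O(\sigma/\sqrt{m_1})$. Let

$$
T_r=\{(w_\lambda,w_\pi):P(\lambda)+P(\pi)\le r^2\}.
$$

This set has diameter at most $2r$. It contains $(w_\circ,w_\circ)$, where $Z$ vanishes.

If $P(\lambda)\le r^2$, then $\sum_j\lambda_j\|w_j-w_\circ\|\le r$. So $(w_\lambda-w_\circ)/r$ lies in the convex hull of $0$ and at most $N-1$ fixed unit vectors. Hence $\operatorname{width}(T_r)\le2r\sqrt{2\log N}$.

Apply the comparison theorem with $r_k=2^k\omega/\alpha$ and $u_k^2=\log(2N/\delta)+k+1$, for $k\ge0$. Outside an event of probability $\delta/N$, for all $k$,

$$
\sup_{T_{r_k}}|Z|\le C'2^k\sqrt{k+1}\,\frac{\omega^2}\alpha\le\big(4^{k-1}\mathbf 1_{k\ge1}+C\big)\frac{\omega^2}\alpha .
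$$

Given $(\lambda,\pi)$, take the least $k$ with $P(\lambda)+P(\pi)\le r_k^2$. If $k\ge1$, then $4^{k-1}\omega^2/\alpha\le\alpha(P(\lambda)+P(\pi))$. This proves (I).

For (II), use the sets $\{(w_j,p):\|p-w_j\|\le r\}$, whose width is at most $r\sqrt d$. Repeat the argument with $\omega^2+\sigma^2d/m_1$ in place of $\omega^2$, and take a union bound over $j$. ∎

**Accuracy of the score.** Let $0<\epsilon\le1/22$. Apply Lemma 1(I) with $\alpha=\epsilon^2$, and put $E=C\omega^2/\epsilon^2$. Since $\Delta$ is nonnegative and 1-strongly convex,

$$
\|w_\lambda-w_\circ\|^2\le4\big(\Delta(w_\lambda)+\Delta_\circ\big).
$$

Passing through $b(w_\lambda)$ and $w_\lambda$, and using (5),

$$
\|w_\pi-w_\circ\|^2\le6A(w_\lambda,w_\pi)+6\Delta(w_\lambda)+3\|w_\lambda-w_\circ\|^2 .
$$

As $P(\lambda)=S(\lambda)+\|w_\lambda-w_\circ\|^2$, it follows that

$$
P(\lambda)+P(\pi)\le S(\lambda)+S(\pi)+6A(w_\lambda,w_\pi)+22\Delta(w_\lambda)+16\Delta_\circ .
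$$

Therefore

$$
|Z(w_\lambda,w_\pi)|\le\epsilon\big(A_\epsilon(\lambda,\pi)+\Delta_\epsilon(\lambda)+\Delta_\circ\big)+E .
$$

Now $\Delta_\epsilon(\lambda)-\widehat V(\lambda)=\min_\pi\{A_\epsilon(\lambda,\pi)-Z(w_\lambda,w_\pi)\}$, while $\min_\pi A_\epsilon(\lambda,\pi)=U(\lambda)\le\Delta_\epsilon(\lambda)$. We conclude that

$$
|\widehat V(\lambda)-V(\lambda)|\le\epsilon\big(2\Delta_\epsilon(\lambda)+\Delta_\circ\big)+E\qquad\text{for all }\lambda.\tag{8}
$$

**Part (I).** Write $\widehat\Delta=\Delta(\widehat w)\ge\Delta_\circ$. By (8), the visible gap of the selected candidate exceeds that of $w_\circ$ by at most $3\epsilon(\widehat\Delta+\Delta_\circ)+2E$. Adding Theorem 2(I) gives, with $\tau=\nu_\epsilon+3\epsilon$,

$$
(1-\tau)\widehat\Delta\le(1+\tau)\Delta_\circ+2E .
$$

As $\epsilon\to0$, we have $\tau\to\nu_0<1$ and $(1+\tau)/(1-\tau)\to\rho_{\rm sel}$. A small enough $\epsilon$ proves the claim.

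**Part (II).** Write $\widehat\Delta=\Delta_\epsilon(\widehat\lambda)\ge\Delta(\widehat w)$. Compare $\widehat\lambda$ with $\bar\lambda$, for which $V(\bar\lambda)=0$ and $\Delta_\epsilon(\bar\lambda)\le\rho_\epsilon\Delta_\circ$. By (8),

$$
V(\widehat\lambda)\le2\epsilon\widehat\Delta+4\epsilon\rho_\epsilon\Delta_\circ+2E .
$$

Theorem 2(II) then gives

$$
\big(1-\sqrt{2\epsilon\rho_\epsilon}\big)\sqrt{\widehat\Delta}\le\big(1+2\sqrt{\epsilon\rho_\epsilon}\big)\sqrt{\rho_\epsilon\Delta_\circ}+\sqrt{2\rho_\epsilon E}.
$$

Since $\rho_\epsilon\to\rho_{\rm agg}<\rho$, it suffices to take $\epsilon$ small and to square using $(a+b)^2\le(1+t)a^2+(1+1/t)b^2$ with $t$ small.

**Part (III).** We may assume $D>0$. Lemma 1(I) with $\alpha=\omega/D$ gives $|\widehat V-V|\le(C+2)D\omega$. This is (8) with $\epsilon=0$ and $E=(C+2)D\omega$. The inequalities derived in Parts (I) and (II) now give the two bounds. ∎

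## Appendix D. Proof of Theorem 4

**Step 1: constants.** For $\beta\in(0,\pi/2)$, put $\chi'=\chi\cos\beta$ and $\nu=\chi'/\sqrt{1+\chi'^2}$. Choose $\beta$ and then $\eta\in(0,1)$ so small that the margin for the relevant part is positive:

$$
\gamma_{\rm I}=1+\nu-\rho(1-\nu+\eta),\qquad
\gamma_{\rm II}=\tfrac12-\eta-\rho\big(\tfrac{1-\nu^2}2+\eta\big),\qquad
\gamma_{\rm III}=\tfrac{\nu^2}2-(1+\rho)\eta .
$$

This is possible because $\nu\to\nu_0$ as $\beta\to0$, and $1/(1-\nu_0^2)=\rho_{\rm agg}$. Set

$$
R=\chi+\frac1{\sin\beta},\qquad a=\frac{\eta^2}{2R^4},\qquad n=\Big\lfloor\frac{d-1}2\Big\rfloor,\qquad M=\lceil e^{na^2/8}\rceil,\qquad \varsigma^2=\frac{2m_1R^2}{\log M}.
$$

**Step 2: distributions.** Reserve two disjoint blocks of $n$ coordinates in $\mathbb R^{d-1}$. For $j\le M$, independently draw unit vectors $e_j$ and $e_j'$, supported on the first and second block respectively, with independent uniform entries $\pm n^{-1/2}$. For $s=\pm1$, let

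$$
B_j=\chi e_j,\qquad c_{j,s}=\frac{s\,e_j'}{\sin\beta},\qquad \xi=(\xi_1,\xi_2)\sim\mathcal N\big((B_j,c_{j,s}),\varsigma^2I\big).
$$

Let $\mathbb P_{j,s}$ be the law of $m_1$ such samples, and put $\mathbb P_s=M^{-1}\sum_j\mathbb P_{j,s}$. Let $\mathbb P_0$ be the corresponding law with mean zero. The likelihood ratios $\mathcal L_{j,s}=d\mathbb P_{j,s}/d\mathbb P_0$ satisfy

$$
\mathbb E_0\mathcal L_{j,s}^2=\exp\big(m_1(\|B_j\|^2+\|c_{j,s}\|^2)/\varsigma^2\big)\le\sqrt M.\tag{9}
$$

We now use a soft-covering argument (Wyner, 1975). For fixed data, the differences $\mathcal L_{j,+}-\mathcal L_{j,-}$ are independent over $j$. They have mean zero because $e_j'$ is symmetric. By (9), their average has mean square at most $2/\sqrt M$ over the vectors and $\mathbb P_0$. So the expected total variation distance between $\mathbb P_+$ and $\mathbb P_-$ is at most $M^{-1/4}$.

By Hoeffding's inequality, the probability that some $|\langle e_j,e_k\rangle|$ or $|\langle e_j',e_k'\rangle|$ with $j\ne k$ exceeds $a$ is at most $2M^2e^{-na^2/2}$. This tends to zero as $d\to\infty$. For large $d$, Markov's inequality therefore lets us fix vectors with

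$$
\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le2M^{-1/4},\qquad |\langle e_j,e_k\rangle|,\ |\langle e_j',e_k'\rangle|\le a\quad(j\ne k).\tag{10}
$$

**Step 3: the game.** Define the orthonormal pairs

$$
u_j=\cos\beta\,e_j+\sin\beta\,e_j',\qquad v_j=\sin\beta\,e_j-\cos\beta\,e_j' .
$$

By (10), $|\langle v_k,u_j\rangle|\le a$ for all $j,k$. The walls enclose the convex set

$$
\mathcal K=\{z:|\langle v_k,z\rangle|\le\eta/(2R)\text{ for all }k\}.
$$

On $\mathcal Y=[-1,1]$ and $\mathcal Z=\{z\in\mathbb R^{d-1}:\|z\|\le R\}$, let

$$
\phi(y,z;\xi)=\tfrac12y^2+\langle y\xi_1+\xi_2,z\rangle-\tfrac12\|z\|^2-\frac{R^2}{2\eta}\operatorname{dist}(z,\mathcal K)^2 .
$$

This payoff does not depend on $(j,s)$. It is 1-strongly convex–strongly concave for every $\xi$. Assumption 1 holds because $\|B_j\|=\chi$, and $G$ is $L$-smooth with $L=1+\chi+R^2/\eta$. The noise increments are Gaussian with variance

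$$
\varsigma^2\big(\|yz-y'z'\|^2+\|z-z'\|^2\big)\le\varsigma^2(2+R^2)\|w-w'\|^2.\tag{11}
$$

Fix $(j,s)$. Write $\bar y=\sqrt{1+\chi'^2}\,y$ and

$$
h_s(y)=\tfrac12y^2+\tfrac12(\chi'y+s)^2=\tfrac12\big(\bar y^2+2s\nu\bar y+1\big).
$$

We claim that

$$
h_s(y)\le\max_zG(y,z)\le h_s(y)+\eta\qquad(|y|\le1).\tag{12}
$$

Indeed, $yB_j+c_{j,s}=(\chi'y+s)u_j+tv_j$ for some $|t|\le R$. The point $z=(\chi'y+s)u_j$ lies in $\mathcal Z$. It also lies in $\mathcal K$, because $Ra\le\eta/(2R)$. This gives the lower bound.

For the upper bound, take any $z$ and put $q=\operatorname{dist}(z,\mathcal K)$. Then

$$
t\langle v_j,z\rangle-\frac{R^2q^2}{2\eta}\le\frac\eta2+Rq-\frac{R^2q^2}{2\eta}\le\eta .
$$

The remaining terms of $G(y,z)$ sum to at most $h_s(y)$. This proves (12).

**Step 4: no rule finds the sign.** Let $(\widehat y,\widehat z)$ be the output of any rule. By (10), the event $s\widehat y\ge0$ has probability at least $\frac12-M^{-1/4}$, averaged over $(j,s)$.

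Next fix $s$ and $z\in\mathcal Z$, and suppose that $k\ge1$ indices $j$ satisfy $\langle c_{j,s},z\rangle>\eta$. Summing over them and using (10) gives $k\eta\sin\beta\le R\sqrt{k+k^2a}$. Since $(\eta\sin\beta/R)^2\ge2a$, we get $k\le1/a$. By Cauchy–Schwarz and (9),

$$
\frac1M\sum_j\mathbb P_{j,s}\big(\langle c_{j,s},\widehat z\rangle>\eta\big)\le\Big(\frac{\sqrt M}M\sum_j\mathbb P_0\big(\langle c_{j,s},\widehat z\rangle>\eta\big)\Big)^{1/2}\le a^{-1/2}M^{-1/4}.
$$

Thus, for $d\ge d_0$, some $(j,s)$ gives probability at least $1/3$ to the event

$$
\mathcal E=\{s\widehat y\ge0,\ \langle c_{j,s},\widehat z\rangle\le\eta\}.
$$

**Step 5: candidates.** Both candidates have $z=0$. Since $\min_yG(y,0)=0$, their duality gaps are bounded by (12).

For (I), take $\bar y=\pm1$. Then $\Delta_\circ\le1-\nu+\eta$. On $\mathcal E$, the selected candidate has $\bar y=s$ and gap at least $1+\nu$.

For (II), take $\bar y=\pm\nu$. Then $\Delta_\circ\le\frac{1-\nu^2}2+\eta$. On $\mathcal E$,

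$$
\Delta(\widehat w)\ge h_s(\widehat y)-G(0,\widehat z)\ge\tfrac12-\langle c_{j,s},\widehat z\rangle\ge\tfrac12-\eta .
$$

For (III), again take $\bar y=\pm\nu$. One candidate minimizes $h_s$, so its primal gap is at most $\eta$. On $\mathcal E$, (12) gives $\Delta^{\rm P}(\widehat y)\ge\nu^2/2-\eta$.

In each case, the gap of the output exceeds $\rho$ times the benchmark by at least the margin from Step 1.

**Step 6: scaling.** Replace $\phi(w;\xi)$ by $r^2\phi(w/r;\xi)$, and multiply the domain and candidates by $r$. Curvature, interaction and smoothness are unchanged. All gaps are multiplied by $r^2$, and rules for the two problems correspond. By (11), Assumption 2 holds with the prescribed $\sigma$ when

$$
r^2=\frac{\sigma^2}{(2+R^2)\varsigma^2}\ge\frac{a^2}{16R^2(2+R^2)}\cdot\frac{\sigma^2n}{m_1}.
$$

Since $n\ge d/3$ for large $d$, the theorem follows. ∎

## Appendix E. Proof of Theorem 5

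Theorem 3 with $\delta=1/4$ gives the upper bounds above the thresholds. Theorem 4, with candidates repeated if $N>2$, gives the lower bounds below them. Two standard estimates remain.

**The upper bound $\sigma^2d/m_1$.** Put $\alpha=(1-1/\rho)/4$. Select a candidate minimizing

$$
Q_j=\max_{p\in\mathcal W}\big\{\widehat\Psi(w_j,p)-\alpha\|p-w_j\|^2\big\}.
$$

Apply Lemma 1(II) with $\delta=1/4$, and call its additive term $E'$. Since $\log N\le d$, we have $E'=O(\sigma^2d/(\alpha m_1))$. Taking $p=b(w_j)$ and using (5) for the left inequality,

$$
(1-4\alpha)\Delta(w_j)-E'\le Q_j\le\Delta(w_j)+E'.
$$

Hence $\Delta(\widehat w)\le\rho\Delta_\circ+2\rho E'$.

**The lower bound $\sigma^2\log N/m_1$.** Put $r^2=\sigma^2\log N/(10m_1)$. Let $\mathcal Y$ be the centered ball of radius $r$ in $\mathbb R^{d-1}$, and let $\mathcal Z=\{0\}$. By volume comparison, $\mathcal Y$ contains $N\le2^{d-1}$ points $y_j$ at mutual distance at least $r/2$. Use them as candidates.

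Let $\phi=\frac12\|y\|^2-\langle\xi,y\rangle$, and let $\mathbb P_j$ be the sample law for $\xi\sim\mathcal N(y_j,\sigma^2I)$. Then $\Delta(y,0)=\frac12\|y-y_j\|^2$ and $\Delta_\circ=0$. The likelihood ratios against the centered law have second moment at most $N^{1/10}$. The events $\{\|\widehat y-y_j\|<r/4\}$ are disjoint, so Cauchy–Schwarz gives

$$
\frac1N\sum_j\mathbb P_j\big(\|\widehat y-y_j\|<r/4\big)\le N^{-9/20}<\frac34 .
$$

For some $j$, therefore, $\Delta(\widehat w)\ge r^2/32$ with probability greater than $1/4$. ∎
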